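# The Price of Adaptive Truncation in Simultaneous Estimation of Normal Means

Claude

*Autonomous unpublished manuscript*

For $k$ independent normal observations with known common variance and sum of squares error loss, Dey and Berger (1983) found the limiting Bayes risk improvement of Stein's truncated estimator when the truncation point $\ell$ is a preassigned fraction of $k$. We construct, for $3\le L\le k$, a minimax estimator whose improvement at every mean vector is at least $(1+C\varepsilon)^{-1}$ times that of the best $\ell\ge L$. Here $C$ is an absolute constant and $\varepsilon=\min\{L^{-1/2},k^{1/3}/L\}$. For $L\le k/2$ no estimator achieves a smaller order than $\varepsilon$. For fixed $L$ the best possible factor has an explicit limit as $k\to\infty$, equal to $0.512\ldots$ when $L=3$. We also show that the adaptive estimator of Dey and Berger is not minimax for any $k\ge4$, contrary to what their simulations suggested.

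KEY WORDS: Truncated Stein estimator; Minimaxity; Oracle inequality; Heavy-tailed prior; Hardy inequality.

## 1. INTRODUCTION

Suppose that $X\sim N_k(\theta,I)$, $k\ge3$; any known common variance reduces to this case by scaling. An estimator $\delta$ has risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$, and its improvement over $X$ is
$$\Delta(\theta,\delta)=k-R(\theta,\delta).$$
It is minimax exactly when $\Delta(\theta,\delta)\ge0$ for all $\theta$.

Write $Z_{(1)}\le\dots\le Z_{(k)}$ for the ordered $|X_i|$, and $\psi_\ell$ for the vector with coordinates $\operatorname{sgn}(X_i)(|X_i|\wedge Z_{(\ell)})$. For $3\le\ell\le k$ put
$$S_\ell=|\psi_\ell|^2,\qquad g_\ell=\frac{(\ell-2)\psi_\ell}{S_\ell},\qquad W_\ell=\frac{(\ell-2)^2}{S_\ell}.$$
To protect the James–Stein estimator against extreme $\theta_i$, Stein (1981) introduced $\delta^{(\ell)}=X-g_\ell$, for which $\Delta(\theta,\delta^{(\ell)})=E_\theta W_\ell$.

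Dey and Berger (1983) studied how $\ell$ should be chosen. Let the $\theta_i$ be drawn independently from one prior, and let $m$ be the marginal density of $X_i$. For $0<y<1$ define $\alpha(y)$ and $r(y)$ by
$$\int_{-\alpha(y)}^{\alpha(y)}m(x)\,dx=y,\qquad r(y)=\frac{y^2}{\int(x^2\wedge\alpha^2(y))\,m(x)\,dx}.\tag{1.1}$$
Their Theorem 2.1 says that the Bayes risk improvement of $\delta^{([yk])}$, divided by $k$, tends to $r(y)$. The best $y$ depends on the prior, so they proposed using the $\ell$ that maximizes $W_\ell$. They examined that rule only by simulation, and read the results as strong evidence of minimaxity.

Later work on adaptation gives guarantees of other kinds. The minimax combinations of George (1986) and of Bhagwat, Strawderman, and George (2026) need components of the form $X+\nabla\log p(X)$, and $\delta^{(\ell)}$ is not of this form when $\ell<k$. Selection or weighting by unbiased risk estimates leads to oracle inequalities with additive remainders (Leung and Barron 2006; Tibshirani and Rosset 2019; Bellec and Zhang 2021). Nonparametric empirical Bayes rules approach the full Bayes improvement, a target at least as large as $k\sup_yr(y)$, with additive error bounds under tail conditions (Jiang and Zhang 2009; Chen and Wu 2026; Liu 2026).

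An additive remainder says nothing once the means are so dispersed that the available improvement falls below it, and it does not yield minimaxity. We ask instead for a fixed *fraction* of the best improvement at every $\theta$, in the spirit of the relative savings of Efron and Morris (1972). To our knowledge this question has not been answered for the truncated estimators.

Section 2 gives the estimator and a finite-sample, adaptive, prior-free counterpart of the Dey–Berger theorem. Section 3 shows that its guarantee has the best possible order when $L\le k/2$, and finds the exact limiting price of adaptation for fixed $L$. Section 4 treats the rule of Dey and Berger.

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and for $3\le L\le k$,
$$W_L^*=\max_{L\le\ell\le k}W_\ell,\qquad \varepsilon=\varepsilon(k,L)=\min\{L^{-1/2},\,k^{1/3}/L\}.$$
Note that $\varepsilon\ge L^{-2/3}$.

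## 2. AN AVERAGED CHOICE OF THE TRUNCATION POINT

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, independent of $X$, and let $\Gamma_n=\xi_1+\dots+\xi_n$. Replace the count $\ell-2$ in $W_\ell$ by $\Gamma_{\ell-2}$, select, and average:
$$\hat\ell=\operatorname*{arg\,max}_{L\le\ell\le k}\frac{\Gamma_{\ell-2}^2}{S_\ell},\qquad w_\ell(X)=P(\hat\ell=\ell\mid X),\qquad \bar g=\sum_{\ell=L}^kw_\ell g_\ell.$$
For $L\ge57$, with $L'=\lceil L/2\rceil$, define the nonrandomized estimator
$$\hat\delta_L=X-(1-\varepsilon)\bar g-\varepsilon g_{L'}.\tag{2.1}$$
For $L<57$, let $\hat\delta_L$ be the equally weighted average of the $\delta^{(\ell)}$ with $L\le\ell\le k\wedge56$ and, if $k\ge57$, of $\hat\delta_{57}$.

Smoothing a selection by averaging is the idea behind bagging (Breiman 1996; Efron 2014). The exponential weights are those of Rubin (1981), and perturbing a criterion before maximizing it goes back to Hannan (1957). The point of this particular perturbation is that its effect on the risk can be bounded at almost every sample point.

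Put $D(g)=2\operatorname{div}g-|g|^2$, which is concave in $g$. Stein's (1981) identity gives $\Delta(\theta,X-g)=E_\theta D(g)$, provided that $g$ is absolutely continuous on almost every line parallel to an axis and that $|g|^2$ and the partial derivatives are integrable.

These conditions hold for all the fields just defined. For $j\ne\ell$ the variable $\log(\Gamma_{j-2}/\Gamma_{\ell-2})$ has a bounded density, so $w_\ell$ is a Lipschitz function of the $\log S_j$. The fields are therefore locally Lipschitz on $\{Z_{(3)}>0\}$. Their squared norms and derivatives are bounded by a multiple of
$$Z_{(3)}^{-2}\le3\sum_{h<i<j}(X_h^2+X_i^2+X_j^2)^{-1},\tag{2.2}$$
which is integrable. Since $\operatorname{div}\psi_\ell=\ell$ and $\psi_\ell\cdot\nabla S_\ell=2S_\ell$ almost everywhere, we have
$$\operatorname{div}g_\ell=|g_\ell|^2=D(g_\ell)=W_\ell.$$

**Lemma 2.1.** Let $\eta_\ell=\Gamma_{\ell-2}/(\ell-2)$. At almost every $x$, with expectations taken over $\xi$,
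$$D(\bar g)\ge E\big[W_{\hat\ell}\,(5-4\eta_{\hat\ell})\big]+E|g_{\hat\ell}-\bar g|^2.$$

*Proof.* Fix $\ell$ and a point $x$, with distinct nonzero $|x_i|$, at which $w_\ell$ is differentiable. Put $q_j=(S_j/S_\ell)^{1/2}$. Then $w_\ell(x)$ is the probability of
$$A(x)=\{\xi:\ \Gamma_{j-2}/\Gamma_{\ell-2}\le q_j(x)\ \text{for } L\le j\le k\}.$$

For $s>0$ let $x^s=x+s\psi_\ell(x)$ and $\lambda=(1+s)^{-2}$. For $j\le\ell$ we have $\psi_j(x^s)=(1+s)\psi_j(x)$, so $q_j$ is unchanged. For $j>\ell$ we have $\psi_j(x^s)=\psi_j(x)+s\psi_\ell(x)$. Because $\psi_j\cdot\psi_\ell\ge S_\ell$, the difference $S_j-S_\ell$ does not decrease. Concavity of the square root then gives
$$q_j(x^s)\ge\{1-\lambda+\lambda q_j(x)^2\}^{1/2}\ge1+\lambda(q_j(x)-1),\qquad j>\ell.$$

Form $\xi'$ from $\xi$ by multiplying the first $\ell-2$ entries by $\lambda$. This leaves $\Gamma_{j-2}/\Gamma_{\ell-2}$ unchanged for $j\le\ell$, and divides $\Gamma_{j-2}/\Gamma_{\ell-2}-1$ by $\lambda$ for $j>\ell$. Hence $\xi'\in A(x)$ implies $\xi\in A(x^s)$, and
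$$w_\ell(x^s)\ge P(\xi'\in A(x))=E\big[\lambda^{-(\ell-2)}e^{-(1/\lambda-1)\Gamma_{\ell-2}};\,A(x)\big].$$
The two sides agree at $s=0$. Take right derivatives there and multiply by $(\ell-2)/S_\ell$ to get
$$g_\ell\cdot\nabla w_\ell\ge-2W_\ell\,E[\eta_\ell-1;\ \hat\ell=\ell].$$
The lemma follows because $\operatorname{div}\bar g=EW_{\hat\ell}+\sum_\ell g_\ell\cdot\nabla w_\ell$ and $|\bar g|^2=EW_{\hat\ell}-E|g_{\hat\ell}-\bar g|^2$. ∎

**Theorem 2.1.** For all $3\le L\le k$ and all $\theta\in\mathbb R^k$,
$$\Delta(\theta,\hat\delta_L)\ \ge\ \frac{E_\theta W_L^*}{1+C\varepsilon}\ \ge\ \frac{\max_{L\le\ell\le k}\Delta(\theta,\delta^{(\ell)})}{1+C\varepsilon}.$$
In particular, $\hat\delta_L$ is minimax.

*Proof.* See Section A.1.

To relate this to (1.1), let $N(a)=\#\{i:|X_i|\le a\}$ and $S(a)=\sum_iX_i^2\wedge a^2$. Taking $\ell=N(a)$ shows that
$$W_L^*\ge(N(a)-2)^2/S(a)\qquad\text{when }N(a)\ge L.\tag{2.3}$$

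**Corollary 2.1.** Let the $\theta_i$ be independent under $\pi$, with arbitrary distributions that may differ or be degenerate. Define $r$ by (1.1), with $m$ the average of the marginal densities of the $X_i$.

(i) If $L\ge3$, then for every $y$ with $2L/k\le y<1$,
$$k^{-1}E^\pi\Delta(\theta,\hat\delta_L)\ge r(y)/(1+C\varepsilon).$$

(ii) If $L=\lceil k^{2/3}\rceil$, then
$$k^{-1}E^\pi\Delta(\theta,\hat\delta_L)\ge\sup_{0<y<1}r(y)-Ck^{-1/3}.$$

*Proof.* (i) Take $a=\alpha(y)$. Then $N=N(a)$ has mean $ky\ge2L$ and variance at most $ky$, so $P(N<L)\le2/L$. Hence $E[N-2;\,N\ge L]\ge ky-4$. By (2.3) and the Cauchy–Schwarz inequality,
$$EW_L^*\ge\frac{(ky-4)^2}{ES(a)}\ge(1-2/L)^2\,k\,r(y).$$
Now apply Theorem 2.1 and use $1/L\le\varepsilon$.

(ii) By Stein's identity, $ky=\sum_iE[(X_i-\theta_i)\operatorname{sgn}(X_i)(|X_i|\wedge a)]\le\{k\,ES(a)\}^{1/2}$. Thus $r\le1$, and by enlarging $C$ we may assume that $y_0=2L/k\le1/2$. In view of (i), it suffices to show that $r(y)\le r(y_0)+5y_0$ for $y<y_0$.

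Put $Q(a)=(a^{-1}\int_{-a}^am)^2$, so that $Q(\alpha(y))\le r(y)\le Q(\alpha(y))/(1-y)$. The function $e^{z^2/2}\{m(z)+m(-z)\}$ is a mixture of hyperbolic cosines and is nondecreasing for $z\ge0$. Therefore $Q(a)\le e^{b^2}Q(b)$ whenever $a\le b$.

Let $a\le a_0=\alpha(y_0)$. If $a_0\le1$, then $Q(a)\le(1+2a_0^2)Q(a_0)\le r(y_0)+2y_0^2$. If $a_0>1$, then $Q(a)\le y_0^2$ for $a\ge1$, and $Q(a)\le eQ(1)\le ey_0^2$ for $a<1$. In all cases
$$r(y)\le\frac{r(y_0)+3y_0^2}{1-y_0}\le r(y_0)+5y_0.\qquad∎$$

*Remark 1.* Thus one minimax estimator reaches the top of the curve $r(y)$ for every prior, uniformly and without moment or symmetry conditions. The additive rate in (ii) is not claimed to be optimal. The constants have not been optimized either, and for $L<57$ the construction serves only to secure the right order.

## 3. THE PRICE OF ADAPTATION

Let $\rho(k,L)$ be the infimum of the $\rho>0$ for which some estimator $\delta$, of any form, satisfies
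$$\rho\,\Delta(\theta,\delta)\ge\max_{L\le\ell\le k}\Delta(\theta,\delta^{(\ell)})\qquad\text{for all }\theta.\tag{3.1}$$
Then $1/\rho(k,L)$ is the largest fraction of the best improvement that can be guaranteed. Theorem 2.1 gives $\rho(k,L)\le1+C\varepsilon$.

The next lemma identifies $\rho(k,L)$ as the best constant in an inequality of Hardy type. It uses the identity of Brown (1971): the largest Bayes risk improvement under a prior with marginal density $p$ is the Fisher information $I(p)=4\int|\nabla\sqrt p|^2$. The device of dilating the prior is as in Bickel (1981).

**Lemma 3.1.** For $3\le L\le k$ the infimum defining $\rho(k,L)$ is attained, and
$$\rho(k,L)=\sup_{0\ne f\in H^1(\mathbb R^k)}\frac{\int W_L^*f^2}{4\int|\nabla f|^2}.\tag{3.2}$$

*Proof.* Call the supremum $H$. It is enough to consider $f=\sqrt p$ with $p$ a density.

Suppose that (3.1) holds, and take $\theta=sU$ with $U\sim p$. Convolution does not increase Fisher information, so $E\Delta(sU,\delta)\le I(p)/s^2$. By homogeneity, $s^2\Delta(su,\delta^{(\ell)})=EW_\ell(u+\omega/s)$, where $\omega\sim N_k(0,I)$. Letting $s\to\infty$ and using Fatou's lemma, first in $\omega$ and then in $U$, gives $EW_L^*(U)\le\rho I(p)$. Thus $H\le\rho(k,L)<\infty$.

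Conversely, put $b(\theta)=H^{-1}E_\theta W_L^*$, and let $\Theta_0$ be a finite set containing $0$. For any prior on $\Theta_0$ with marginal $p$, the Bayes improvement is $I(p)\ge H^{-1}\int W_L^*p$. The right side is the prior mean of $b$.

The vectors in $\mathbb R^{\Theta_0}$ lying below some $\Delta(\cdot,\delta)$ form a convex, downward closed set. By the separating hyperplane theorem its closure contains the restriction of $b$. So for every $\tau>0$ the set
$$\{\delta:\ \Delta(\theta,\delta)\ge b(\theta)-\tau\ \text{for all }\theta\in\Theta_0\}$$
is nonempty. In $L^2(N_k(0,I))$ it is convex, bounded and, by Fatou's lemma, closed; hence it is weakly compact. As $\Theta_0$ and $\tau$ vary, these sets have the finite intersection property. A common member satisfies (3.1) with $\rho=H$. ∎

**Theorem 3.1.**

(i) If $3\le L<k$, then $\rho(k,L)>1$.

(ii) If $3\le L\le k/2$, then $c\,\varepsilon\le\rho(k,L)-1\le C\varepsilon$.

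(iii) For each fixed $L\ge3$,
$$\lim_{k\to\infty}\rho(k,L)=\kappa_L:=E\sup_{\ell\ge L}\frac{(\ell-2)^2}{\Gamma_\ell^2}.$$
In particular,
$$\kappa_3=1+2\int_0^1\frac{1-(1-u)(e^{2u}-ue^u)}{u^3}\,du=1.952\ldots.\tag{3.3}$$

*Proof.* See Section A.2.

*Remark 2.* Dey and Berger recommend $\ell$ near $0.6k$ or $0.7k$. To match every $\ell\ge\lfloor k/2\rfloor$, one must give up a fraction of the improvement of exact order $k^{-2/3}$, and (2.1) achieves this order. To match every $\ell\ge3$, one must in the limit give up $1-1/\kappa_3$, about 49%. The estimator attaining the exact constant comes from the compactness argument of Lemma 3.1 and is not explicit.

## 4. THE ADAPTIVE ESTIMATOR OF DEY AND BERGER

Let $\ell^*$ maximize $W_\ell$ over $3\le\ell\le k$. The rule of Dey and Berger (1983, eq. 3.2) is the positive part estimator
$$\delta_i^*=\operatorname{sgn}(X_i)\,\big(|X_i|-|g_{\ell^*,i}|\big)^+.$$
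Their simulations placed $\theta$ on a coordinate axis or on the diagonal. Minimaxity fails in directions where two truncation points tie. The cause is the jump in a selected estimator, an effect studied for other families by Tibshirani and Rosset (2019).

**Theorem 4.1.**

(i) For every $k\ge4$ there is a $u\in\mathbb R^k$ with $\liminf_{s\to\infty}s\{R(su,\delta^*)-k\}>0$. Hence $\delta^*$ is not minimax.

(ii) $\liminf_{k\to\infty}k^{-1}R(0,\delta^*)>0$. Hence, for the prior concentrated at zero, the improvement per coordinate stays bounded away from $\sup_yr(y)=1$.

*Proof.* (i) Choose $u_1<\dots<u_{k-1}$ close to $1$, and let $u_k\ge u_{k-1}$. For $\ell<k$, $S_\ell(u)$ is close to $k$ and does not depend on $u_k$. So $W_{k-1}(u)>W_\ell(u)$ for $\ell<k-1$. At $u_k=u_{k-1}$ we have $W_k>W_{k-1}$, while $W_k\to0$ as $u_k\to\infty$. Fix $u_k>u_{k-1}$ with $W_k(u)=W_{k-1}(u)$.

Let $a=\nabla\log(W_k/W_{k-1})(u)$. Homogeneity gives $a\cdot g_k(u)=0$, while
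$$a\cdot\psi_{k-1}(u)=2-2\,u\cdot\psi_{k-1}(u)/|u|^2>0.$$

Write $X=su+\omega$, and take $\tau>0$ small. The event $|\omega|>\tau s$ contributes at least $-E[|\omega|^2;|\omega|>\tau s]=o(1/s)$ to $R-k$. On its complement, for large $s$, the positive part is inactive and $s(X-\delta^*)$ is uniformly bounded. This vector tends to $g_k(u)$ if $a\cdot\omega>0$, and to $g_{k-1}(u)$ if $a\cdot\omega<0$. Since $|\delta^*-su|^2-|\omega|^2\ge-2\omega\cdot(X-\delta^*)$, dominated convergence yields
$$\liminf_{s\to\infty}s\{R(su,\delta^*)-k\}\ge(2/\pi)^{1/2}\,a\cdot g_{k-1}(u)/|a|>0.$$

(ii) Let $\theta=0$. For $\ell>k/2$ we have $W_\ell\le2k/Z_{(\lceil k/2\rceil)}^2$. This bound is below $5k$ with probability tending to one, because the median of $|X_i|$ is $0.674\ldots$. On the other hand, $W_3\ge1/(kZ_{(3)}^2)$, and $kZ_{(3)}$ converges in law to $(\pi/2)^{1/2}\Gamma_3$. Therefore $\liminf_k P(W_3>5k)>0$.

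By (3.2) with $f^2$ the standard normal density, $E_0W_3^*\le Ck$. Hence, for a large fixed $K$, the event $\{\ell^*\le k/2,\ W_3^*\le Kk\}$ has probability bounded away from zero for large $k$. On this event
$$g_{\ell^*,i}^2\le W_{\ell^*}Z_{(\ell^*)}^2/S_{\ell^*}\le2K\quad\text{for all } i,$$
so $|\delta^*|^2\ge\sum_i\{(|X_i|-\sqrt{2K})^+\}^2$. The law of large numbers finishes the proof. ∎

## APPENDIX: PROOFS OF THEOREMS 2.1 AND 3.1

### A.1 Proof of Theorem 2.1

Write $\hat\delta_L=X-\hat g$. It suffices to prove that, almost everywhere,
$$D(\hat g)\ge\max\{c,\,1-C\varepsilon\}\,W_L^*.\tag{A.1}$$
If $L<57$, then $\varepsilon\ge57^{-2/3}$ and $\hat g$ is an average of at most 55 fields. So (A.1) follows by concavity from $D(g_\ell)=W_\ell$ and the case $L=57$.

Assume from now on that $L\ge57$, and fix $x$. Put $n=L-2$ and $t_\ell=1/(\ell-2)$. As $\ell$ decreases from $k$ to $L$, the sample means $\eta_\ell$ form a martingale with
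$$E\eta_\ell=1,\qquad \operatorname{var}\eta_\ell=t_\ell,\qquad E(\eta_\ell-\eta_i)^2=|t_\ell-t_i|.$$

*Step 1: a bound of order $L^{-1/2}$.* Let $j\ge L$ satisfy $W_j=W_L^*$, and write $V=W_{\hat\ell}/W_L^*$ and $\hat\eta=\eta_{\hat\ell}$. Since $\hat\ell$ maximizes $\eta_\ell^2W_\ell$, we have $(\eta_j/\hat\eta)^2\le V\le1$. Consequently $\hat\eta\ge\eta_j$ and
$$(1-V)\hat\eta\le2(\hat\eta-\eta_j),\qquad 1-V\le2(1-\eta_j)\ \text{ if }\hat\eta<1.\tag{A.2}$$
It follows that
$$\begin{aligned}V(5-4\hat\eta)&=5-4\hat\eta-(1-V)\hat\eta-5(1-V)(1-\hat\eta)\\&\ge5-6\hat\eta+2\eta_j-10(1-\eta_j)^2.\end{aligned}$$
Lemma 2.1 now gives
$$\frac{D(\bar g)}{W_L^*}\ge1-\frac{10}n-6(E\hat\eta-1)+\frac{E|g_{\hat\ell}-\bar g|^2}{W_L^*}.\tag{A.3}$$

Let $Y=\max_{L\le\ell\le k}(\eta_\ell-1)^+$. Integrating Doob's inequality $sP(Y\ge s)\le E[\eta_L-1;Y\ge s]$ over $s>0$ gives $EY^2\le2E[Y(\eta_L-1)]$. Thus $E\{Y-(\eta_L-1)\}^2\le1/n$, and so $E\hat\eta-1\le EY\le n^{-1/2}$. By (A.3) and concavity,
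$$D(\hat g)\ge(1-\varepsilon)(1-6n^{-1/2}-10/n)\,W_L^*.$$
For $n\ge55$ the coefficient is at least a positive absolute constant. If $L\le k^{2/3}$, then $\varepsilon=L^{-1/2}$ and (A.1) is proved. It remains to obtain the factor $1-C\varepsilon$ when $\varepsilon=k^{1/3}/L$.

*Step 2: a maximal inequality.* For each index $i$ in $[L,k]$ and each $\beta>0$,
$$E\max_{L\le\ell\le k}\{\eta_\ell-\eta_i-\beta(t_\ell-t_i)^2\}\le38\,\beta^{-1/3}.\tag{A.4}$$
This follows by the peeling argument of cube root asymptotics (Kim and Pollard 1990). Let $M(s)$ be the maximum of $|\eta_\ell-\eta_i|$ over $|t_\ell-t_i|\le s$. Doob's $L^2$ inequality, applied from the largest index in this range, gives $EM(s)^2\le32s$. With $s=\beta^{-2/3}$, the maximum in (A.4) is at most
$$M(s)+\sum_{q\ge0}\{M(2^{q+1}s)-\beta4^qs^2\}^+\le M(s)+\sum_{q\ge0}\frac{M(2^{q+1}s)^2}{4^{q+1}\beta s^2}.$$
The right side has expectation at most $(\sqrt{32}+32)\beta^{-1/3}$.

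*Step 3: the last term of (A.3).* Put $K=1+W_{L'}/W_L^*$ and $b=L^3/(32kK)$. Since $S_{L'}\le kZ_{(L')}^2$ and $L'-2\ge L/4$,
$$\sum_{i\le L}Z_{(i)}^2\ge\frac L2Z_{(L')}^2\ge\frac{L^3}{32kW_{L'}}\ge\frac b{W_L^*}.$$
On the $L$ coordinates of smallest absolute value, $g_{\ell,i}=t_\ell W_\ell x_i$ for every $\ell\ge L$. With $\hat t=t_{\hat\ell}$, the last term of (A.3) is therefore at least $b\operatorname{var}(\hat tV)$.

By (A.2), $1-V\le4\max_\ell|\eta_\ell-1|$, so Doob's inequality gives $E(1-V)^2\le64/n$. Since $\hat t\le1/n$,
$$b\operatorname{var}(\hat tV)\ge\frac b2\operatorname{var}\hat t-\frac{64b}{n^3}\ge\frac b2\operatorname{var}\hat t-\frac3k.$$

Let $\tilde\ell$ have the law of $\hat\ell$ and be independent of $\xi$. Then $E\eta_{\tilde\ell}=1$ and $E(\hat t-t_{\tilde\ell})^2=2\operatorname{var}\hat t$. Applying (A.4) conditionally on $\tilde\ell$,
$$6(E\hat\eta-1)-\frac b2\operatorname{var}\hat t=6E\Big[\hat\eta-\eta_{\tilde\ell}-\frac b{24}(\hat t-t_{\tilde\ell})^2\Big]\le Cb^{-1/3}.$$
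So (A.3) yields $D(\bar g)\ge(1-C\varepsilon K^{1/3})W_L^*$.

The term $\varepsilon g_{L'}$ in (2.1) compensates for large $K$. Indeed $D(g_{L'})=(K-1)W_L^*$, so by concavity
$$\frac{D(\hat g)}{W_L^*}\ge(1-\varepsilon)(1-C\varepsilon K^{1/3})+\varepsilon(K-1)\ge1-\varepsilon(2+CK^{1/3}-K).$$
The last bracket is bounded above uniformly in $K\ge1$. This proves (A.1). ∎

### A.2 Proof of Theorem 3.1

*Part (i).* The ratio $W_L^*/W_k$ is homogeneous of degree zero and at least one. It exceeds one on an open set, where one coordinate is much larger than the others. Its average $\beta$ over the unit sphere therefore exceeds one. For radial $f$ we have $\int W_L^*f^2=\beta\int W_kf^2$. The classical Hardy inequality $(k-2)^2\int f^2/|x|^2\le4\int|\nabla f|^2$ is sharp among radial functions, so (3.2) gives $\rho(k,L)\ge\beta$.

*Part (ii).* Only the lower bound remains. Put $\phi_a(u)=\operatorname{sgn}(u)(|u|\wedge a)$. Let $U_1,\dots,U_k$ be independent with Huber's (1964) density $p_a$, defined by $-p_a'/p_a=\phi_a$. Their joint density will be $f^2$ in (3.2).

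The probability $y=P(|U_1|\le a)$ satisfies
$$\frac y{1-y}=ae^{a^2/2}\int_0^ae^{-u^2/2}\,du\in[a^2,\ a^2e^{a^2/2}].$$
Choose $a$ so that $y=3L/(2k)\le3/4$. Then $a^2\le3$ and $y/5\le a^2\le4y$. For bounded Lipschitz $\phi$, integration by parts gives $E\phi'=E\phi\phi_a$. Hence $E\phi_a^2=y$, the joint density has Fisher information $ky=3L/2$, and
$$E(2\phi'-\phi^2)=y-E(\phi-\phi_a)^2.\tag{A.5}$$

We compare the threshold $a$ with a slightly larger one. For an absolute constant $\tau\in(0,0.3]$, fixed below, put
$$J=\tau\min\{L,k^{2/3}\},\qquad v=\frac J{ka},\qquad b=a+v,\qquad\lambda=\frac ab.$$
Then $v\le a$ and $1/2\le\lambda\le1$. Define
$$\chi_0=2\phi_a'-\phi_a^2,\qquad\chi_1=2\lambda\phi_b'-\lambda^2\phi_b^2,\qquad\zeta=\chi_1-\chi_0.$$
Direct calculation gives three facts.

- On $|u|>b$ we have $\zeta=0$. This set has probability $(1-y)e^{-av}\ge e^{-3}/4$.
- On $a<|u|\le b$ we have $1\le\zeta\le5$. This set has probability $(1-y)(1-e^{-av})\in[av/16,\,av]$.
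- On $|u|\le a$ we have $|\zeta|\le6v/a$. This set has probability $y\le5a^2$.

Thus $|\zeta|\le6$ and $c\,av\le\operatorname{var}\zeta\le C\,av$. Suppose that $J\ge1$. The centered sum $T=\sum_i\{\zeta(U_i)-E\zeta\}$ then has $ET^2\ge cJ$ and $ET^4\le CJ^2$. By Hölder's inequality, $ET^+=\frac12E|T|\ge c_1\sqrt J$, with $c_1>0$ not depending on $\tau$.

The function $\lambda\phi_b-\phi_a$ is bounded by $v$ and vanishes outside $[-b,b]$, an interval of probability at most $6a^2$. By (A.5),
$$0\ge kE\zeta\ge-6ka^2v^2=-6J^2/k\ge-6\tau^{3/2}\sqrt J.$$
Fix $\tau$ with $6\tau^{3/2}\le c_1/2$, and let $G=\max\{\sum_i\chi_0(U_i),\sum_i\chi_1(U_i)\}$. Then
$$EG=ky+E\Big(\sum_i\zeta(U_i)\Big)^+\ge ky+\tfrac12c_1\sqrt J.$$

Now evaluate $N$, $S$ and $W_L^*$ at $U$. Since $n^2/S\ge2tn-t^2S$ for every $t$, (2.3) at $a$ and at $b$ gives $W_L^*\ge G-4$ on $\{N(a)\ge L\}$. Also $G\le2N(b)$ and $EN(b)^2\le CL^2$, while Chernoff's bound gives $P(N(a)<L)\le e^{-L/12}$. Hence $E[G;N(a)<L]\le C$, and (3.2) yields
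$$\rho(k,L)\ge\frac{EW_L^*}{ky}\ge1+\frac{c\sqrt J-C}{3L/2}.$$
Here $\sqrt J/L=\sqrt\tau\,\varepsilon$ and $J\ge\tau L^{2/3}$. The lower bound therefore holds for all $L\ge L_1$, where $L_1$ is an absolute integer.

If $L<L_1$ and $k\ge2L_1$, then $\rho(k,L)\ge\rho(k,L_1)\ge1+cL_1^{-2/3}$, which suffices because $\varepsilon\le1$. Part (i) covers the finitely many remaining pairs $(k,L)$.

*Part (iii), lower bound.* Let $f^2$ be the product of $k$ densities $e^{-|u|}/2$, which has Fisher information $k$. For fixed $M$, the vector $(kZ_{(\ell)})_{\ell\le M}$ converges in law to $(\Gamma_\ell)_{\ell\le M}$. Since $W_\ell/k\ge(\ell-2)^2/(kZ_{(\ell)})^2$, Fatou's lemma and (3.2) give
$$\liminf_{k\to\infty}\rho(k,L)\ge E\max_{L\le\ell\le M}(\ell-2)^2/\Gamma_\ell^2.$$
Let $M\to\infty$. Together with Theorem 2.1, this also shows that $\kappa_L<\infty$.

*Part (iii), upper bound.* Fix $M>L$ and $\tau>0$, put $d=M-1$, and let $k\ge M$. For $u$ in the cube $\mathcal Q=[-1,1]^d$, let $u_{(1)}\le\dots\le u_{(d)}$ be the ordered absolute values, and set $u_{(M)}=1$. Define
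$$F(u)=\max_{L\le\ell\le M}\frac{(\ell-2)^2}{(M-2)^2u_{(\ell)}^2}-1\ge0.$$
Let $B$ index the $d$ coordinates of $x$ of smallest absolute value, and let $z=Z_{(M)}$. Since $S_\ell/Z_{(\ell)}^2$ is nonincreasing in $\ell$, we have $W_\ell\le W_M\{1+F(x_B/z)\}$ for $L\le\ell\le M$. Therefore
$$W_L^*\le W_M^*+W_MF(x_B/z).\tag{A.6}$$

Let $\bar F$ be the average of $F$ over $\mathcal Q$. For uniform $u$, the $u_{(\ell)}$ have the joint law of the ratios $\Gamma_\ell/\Gamma_M$, which are independent of $\Gamma_M$. As $E\Gamma_M^{-2}=1/\{(M-1)(M-2)\}$,
$$1+\bar F\le\kappa_L\,\frac{M-1}{M-2}.\tag{A.7}$$

By (2.2) and the three-dimensional Hardy inequality, applied after a smooth cutoff near the origin,
$$\int_{\mathcal Q}Fh^2\le C_M\int_{\mathcal Q}(|\nabla h|^2+h^2),\qquad h\in H^1(\mathcal Q).$$
Apply this to $h-\bar h$, where $\bar h$ is the average of $h$, and use Poincaré's inequality on the cube. Since $h^2\le(1+\tau)\bar h^2+(1+\tau^{-1})(h-\bar h)^2$, we obtain
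$$\int_{\mathcal Q}Fh^2\le(1+\tau)\bar F\int_{\mathcal Q}h^2+C_{M,\tau}\int_{\mathcal Q}|\nabla h|^2.\tag{A.8}$$

Partition $\mathbb R^k$ according to $B$, and fix the coordinates outside $B$. Then $z$ is fixed, $x_B$ ranges over $z\mathcal Q$, and $(k-d)z^2\le S_M\le kz^2$. Rescale (A.8) on each such cube, multiply by $(M-2)^2/\{(k-d)z^2\}$, integrate over the other coordinates, and sum over $B$. For every $f\in H^1(\mathbb R^k)$ this gives
$$\int W_MF(x_B/z)f^2\le\frac{(1+\tau)k\bar F}{k-d}\int W_Mf^2+\frac{C'_{M,\tau}}{k-d}\int|\nabla f|^2.$$
Combine this with (A.6), (3.2), $W_M\le W_M^*$ and $\rho(k,M)\le1+CM^{-1/2}$. The result is
$$\limsup_{k\to\infty}\rho(k,L)\le(1+CM^{-1/2})\{1+(1+\tau)\bar F\}.$$
Let $\tau\to0$ and then $M\to\infty$. By (A.7), $\limsup_k\rho(k,L)\le\kappa_L$.

*Formula (3.3).* For a Poisson process $\mathcal N$ of rate $u<1$, Erlang's formula (see Pyke 1959) states that, for $x\ge0$,
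$$P\{\mathcal N(t)\le t+x\ \text{for all }t\ge0\}=(1-u)\sum_{j=0}^{\lfloor x\rfloor}\frac{\{u(j-x)\}^j}{j!}\,e^{u(x-j)}.$$
Take the arrival times to be $\Gamma_\ell/u$ and put $x=2$. Then $\Lambda=\sup_{\ell\ge3}(\ell-2)/\Gamma_\ell$ satisfies
$$P(\Lambda\le1/u)=(1-u)(e^{2u}-ue^u),\qquad 0<u<1.$$
By the strong law, $\Lambda\ge1$ almost surely. Hence $\kappa_3=E\Lambda^2=1+2\int_0^1u^{-3}P(\Lambda>1/u)\,du$, which is (3.3). Termwise integration gives $\kappa_3=1+2\sum_{n\ge3}(a_{n-1}-a_n)/(n-2)$ with $a_n=(2^n-n)/n!$, from which the numerical value follows. ∎

## REFERENCES

BELLEC, P.C., and ZHANG, C.-H. (2021), "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *Annals of Statistics*, 49, 1864–1903.

BHAGWAT, P., STRAWDERMAN, W.E., and GEORGE, E.I. (2026), "Proper Bayes Minimax Multiple Shrinkage Estimation," arXiv:2607.23717.

BICKEL, P.J. (1981), "Minimax Estimation of the Mean of a Normal Distribution When the Parameter Space Is Restricted," *Annals of Statistics*, 9, 1301–1309.

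BREIMAN, L. (1996), "Bagging Predictors," *Machine Learning*, 24, 123–140.

BROWN, L.D. (1971), "Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems," *Annals of Mathematical Statistics*, 42, 855–903.

CHEN, J., and WU, Y. (2026), "Sharp Regret–Hellinger Bounds and Optimal Rates for Gaussian Empirical Bayes via Polynomial Approximation," arXiv:2605.02070.

DEY, D.K., and BERGER, J.O. (1983), "On Truncation of Shrinkage Estimators in Simultaneous Estimation of Normal Means," *Journal of the American Statistical Association*, 78, 865–869.

EFRON, B. (2014), "Estimation and Accuracy After Model Selection," *Journal of the American Statistical Association*, 109, 991–1007.

EFRON, B., and MORRIS, C. (1972), "Limiting the Risk of Bayes and Empirical Bayes Estimators, Part II: The Empirical Bayes Case," *Journal of the American Statistical Association*, 67, 130–139.

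GEORGE, E.I. (1986), "Minimax Multiple Shrinkage Estimation," *Annals of Statistics*, 14, 188–205.

HANNAN, J. (1957), "Approximation to Bayes Risk in Repeated Play," in *Contributions to the Theory of Games*, Vol. 3, Princeton University Press, 97–139.

HUBER, P.J. (1964), "Robust Estimation of a Location Parameter," *Annals of Mathematical Statistics*, 35, 73–101.

JIANG, W., and ZHANG, C.-H. (2009), "General Maximum Likelihood Empirical Bayes Estimation of Normal Means," *Annals of Statistics*, 37, 1647–1684.

KIM, J., and POLLARD, D. (1990), "Cube Root Asymptotics," *Annals of Statistics*, 18, 191–219.

LEUNG, G., and BARRON, A.R. (2006), "Information Theory and Mixing Least-Squares Regressions," *IEEE Transactions on Information Theory*, 52, 3396–3410.

LIU, J. (2026), "Sharp Minimax Rates for Estimating Gaussian Mixture Scores Under Tail Constraints," arXiv:2612.20249.

PYKE, R. (1959), "The Supremum and Infimum of the Poisson Process," *Annals of Mathematical Statistics*, 30, 568–576.

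RUBIN, D.B. (1981), "The Bayesian Bootstrap," *Annals of Statistics*, 9, 130–134.

STEIN, C. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9, 1135–1151.

TIBSHIRANI, R.J., and ROSSET, S. (2019), "Excess Optimism: How Biased Is the Apparent Error of an Estimator Tuned by SURE?" *Journal of the American Statistical Association*, 114, 697–712.
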